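\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bp}{\boldsymbol\pi}
\newcommand{\bx}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm i}

\begin{document}

\begin{center}
{\bf\large Which Instruments Make a Mixed Frequency Specification Test Consistent?}\\[6pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Durbin-Wu-Hausman test of time averaging against a MIDAS regression takes as instruments fixed linear combinations of the $m$ high-frequency observations in a period. We find all choices for which the test is consistent against every decreasing weight vector, whatever the autocorrelation of the regressor. There must be exactly $\lfloor m/2\rfloor$ instruments, neither fewer nor more, and each must combine the time average with a contrast that changes sign under time reversal. The same symmetry is necessary and sufficient for Hausman's variance formula to survive serially correlated errors. For AR($q$) regressors the number of instruments needed is of order $\min(q,m)$. If the spectral density varies by at most a factor $K$, one instrument suffices for $K$ near 1, while for every large $K$ the number is of exact order $\log m$. The two instruments of Liu and Rho miss geometric weights with ratio close to $8/11$, even for a white noise regressor.\\
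\textit{key words}: MIDAS regression; Durbin-Wu-Hausman test; instrumental variable; consistency; time reversal; Toeplitz matrix.
\end{abstract}

\section{Introduction}

A regressor observed $m$ times per period has to be aggregated before it can explain a response observed once per period. Time averaging uses equal weights. The mixed data sampling (MIDAS) regression of Ghysels et al.\ (2004) estimates the weights, which are typically expected to decline with the lag.

Several tests decide between the two. Andreou et al.\ (2010) use a Durbin-Wu-Hausman (DWH) test with high-frequency lags as instruments. Miller (2018) adds a few weighted averages of the regressor to the regression, giving a variable addition test (VAT), and Groenvik and Rho (2018) self-normalize it. Liu and Rho (2018) propose two instruments for the DWH test, one with geometric and one with linear weights. They study them for i.i.d.\ and AR(1) regressors and leave general processes open.

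A test with one degree of freedom necessarily misses a hyperplane of alternatives (Holly, 1982; Newey, 1985). This does no harm if the hyperplane avoids the decreasing weights. However, its position depends on the autocorrelation of the regressor, which the user does not control. In this paper we ask which instruments keep it away from the decreasing weights for \emph{every} regressor.

The question appears to be new. Detection of a monotone alternative is well understood when the covariance is the identity (Abelson and Tukey, 1963; Wei et al., 2019). In system identification, instruments built from the input are known to fail for particular input spectra (S\"oderstr\"om and Stoica, 1983; Garatti, 2014). We know of no earlier classification of the instruments that never fail, nor of a lower bound on their number.

Section \ref{s:main} gives the classification, and then counts the instruments needed for smaller classes of regressors. Section \ref{s:comp} applies the results to the instruments now in use. The longer proofs are in the appendices.

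We use the following notation. The sample size is $T$, the frequency ratio is $m\ge4$, and $n=\lfloor m/2\rfloor$. The vector $\bx_t=(x_t,x_{t-1/m},\dots,x_{t-(m-1)/m})'$ has covariance matrix $\Phi=(\gamma(i-j))$, and $\ip ab=a'\Phi b$. The vector $e_j$ is the $j$th unit vector, $\one_k=e_1+\dots+e_k$, $\one=\one_m$, and $\ell$ has entries $\ell_j=m+1-2j$. A \emph{weight vector} $\bp$ has nonnegative entries that sum to one, and $\bp_0=\one/m$. A \emph{decreasing alternative} is a weight vector $\bp\ne\bp_0$ with $\pi_1\ge\dots\ge\pi_m$. Finally,
\[
\cA=\{a:a_{m+1-j}=-a_j\},\qquad \cS=\{a:a_{m+1-j}=a_j\},\qquad \cC=\cA+\R\bp_0 .
\]
Note that $\dim\cA=n$. Since $\Phi$ commutes with reversal of the coordinates, it preserves $\cA$ and $\cS$, and $\ip{\cA}{\cS}=0$.

\section{Choice of Instruments for a Consistent DWH Test}\label{s:main}

Consider the model
\[
y_t=\beta_0+\beta_1\bp'\bx_t+u_t,\qquad \beta_1\ne0,
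\]
and the hypothesis $H_0:\bp=\bp_0$. Limits are taken as $T\to\infty$ with $m$ fixed.

\begin{assump}\label{a1}
\begin{enumerate}[label=(\alph*)]
\item The high-frequency regressor and the centered error $\{u_t\}$ are mutually independent stationary processes, with absolutely summable autocovariances and positive spectral densities.
\item The sample first and second moments of $(\bx_t,u_t)$ obey the central limit theorem with the usual long-run covariance, and the heteroskedasticity and autocorrelation consistent (HAC) estimators used below are consistent.
\end{enumerate}
\end{assump}

For Gaussian processes, (b) follows from (a) with standard kernels and bandwidths. Hence every positive definite symmetric Toeplitz matrix occurs as $\Phi$, and all our counterexamples can be taken Gaussian.

A choice of $p$ instruments is a $p$-dimensional subspace $\cZ\subseteq\R^m$, fixed in advance. The instruments are $w'\bx_t$, with $w$ running through a basis of $\cZ$. Every regression contains an intercept. The DWH test regresses $x_t^A=\bp_0'\bx_t$ on the instruments, adds the residual to the regression of $y_t$ on $x_t^A$, and applies a HAC $t$ test to its coefficient. The VAT adds the instruments themselves and applies a HAC Wald test.

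Let $\zeta$ be the $\ip\cdot\cdot$-projection of $\bp_0$ on $\cZ$, and put
\[
\sigma^2=\ip{\bp_0}{\bp_0},\qquad b(w)=\ip{\bp_0}{w}/\sigma^2,\qquad v=\bp-b(\bp)\bp_0 .
\]
Thus $\beta_1v'\bx_t$ is the term that time averaging omits. The least squares slope $\widehat\beta_1^A$ converges to $\beta_1b(\bp)$. If the instruments are relevant, that is, if $\zeta\neq0$, then the two stage least squares slope $\widehat\beta_1$ satisfies
\[
\widehat\beta_1-\widehat\beta_1^A\xrightarrow{p}\beta_1\Delta(\bp),\qquad \Delta(\bp)=\ip\zeta v/\ip\zeta\zeta .
\]
We say that $\cZ$ \emph{detects} $\bp$ if $\ip\zeta v\ne0$. Irrelevant instruments detect nothing, and neither does a space that contains $\bp_0$. We say that $\cZ$ is \emph{blind} to $\bp$ if $\ip wv=0$ for all $w\in\cZ$, which is stronger than failing to detect $\bp$. Both notions depend on $\Phi$. The following standard lemma explains the terms.

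\begin{lem}\label{l:test}
Suppose $\zeta\neq0$ and $\bp_0\notin\cZ$. The DWH test is consistent against $\bp$ if and only if $\cZ$ detects $\bp$. The VAT is consistent unless $\cZ$ is blind to $\bp$, in which case the rejection probabilities of both tests tend to the nominal level.
\end{lem}

The subspaces of $\cC$ that do not contain $\bp_0$ are those of the form
\[
\cZ(\cB,\lambda)=\{a+(\lambda'a)\bp_0:a\in\cB\},
\]
where $\cB$ is a subspace of $\cA$ and $\lambda\in\cA$. For them the first stage is explicit. Let $r\in\cB$ be defined by $\ip ra=\lambda'a$ for all $a\in\cB$, and let $L=\ip rr$. The vector $\bp_0-\sigma^2r$ is orthogonal to $\cZ(\cB,\lambda)$, and $r+L\bp_0$ belongs to this space. Therefore
\begin{equation}\label{e:first}
\bp_0-\zeta=\frac{\bp_0-\sigma^2r}{1+\sigma^2L},\qquad\text{and}\qquad \Delta(\bp)=\frac{\ip r\bp}{\sigma^2L}\quad\text{if }r\neq0.
\end{equation}
If $\Phi^{-1}\lambda\in\cB$, then $r=\Phi^{-1}\lambda$ and $\ip r\bp=\lambda'\bp$. In this case the first stage removes the autocorrelation of the regressor from the hypothesis being tested. Our main result is that there is no other way to be safe.

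\begin{thm}\label{t:main}
\begin{enumerate}[label=(\alph*)]
\item $\cZ$ detects every decreasing alternative for every regressor if and only if $\cZ=\cZ(\cA,\lambda)$, where the partial sums $\lambda'\one_1,\dots,\lambda'\one_{m-1}$ are all positive or all negative. In particular, $p=\lfloor m/2\rfloor$. Such a space detects $\bp$ exactly when $\lambda'\bp\ne0$.
\item $\cZ$ is blind to no decreasing alternative, for any regressor, if and only if $\cZ+\R\bp_0\supseteq\cA$. In particular, the VAT needs $p\ge\lfloor m/2\rfloor$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{ap:B}. Adding a variable never destroys the consistency of the VAT. By contrast, adding any instrument to a space in (a) destroys the consistency of the DWH test for some regressor.

A convenient choice is $\lambda=3\ell/(m-1)$, for which $\lambda'\one_k=3k(m-k)/(m-1)>0$. The following instruments then have weights in $\cZ(\cA,\lambda)$, and $z_{1,t},\dots,z_{n,t}$ form a basis:
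\begin{equation}\label{e:inst}
\begin{aligned}
z_{0,t}&=\sum_{j=1}^m\frac{2(m+1-j)}{m(m+1)}\,x_{t-(j-1)/m},\\
z_{j,t}&=x_t^A+\frac{m-1}{6(m+1-2j)}\bigl(x_{t-(j-1)/m}-x_{t-(m-j)/m}\bigr),\qquad 1\le j\le n.
\end{aligned}
\end{equation}
Since $\ell'\bp=m+1-2\sum_jj\pi_j$, the resulting test asks whether the mean lag $\sum_jj\pi_j$ equals that of time averaging.

The space $\cC$ also answers a question about the null distribution. Let $V$ and $V^A$ be the asymptotic variances of $\widehat\beta_1$ and $\widehat\beta_1^A$ under $H_0$, with consistent estimators $\widehat V$ and $\widehat V^A$. The statistic of Hausman (1978) is
\[
Q_T=T(\widehat\beta_1-\widehat\beta_1^A)^2/(\widehat V-\widehat V^A).
\]
Its usual justification is the efficiency of least squares, which fails when $u_t$ is serially correlated. Time reversal can take the place of efficiency.

\begin{thm}\label{t:haus}
Let $\bp_0\notin\cZ$. Then $Q_T\xrightarrow{d}\chi_1^2$ under $H_0$, for all processes that satisfy Assumption \ref{a1} and have $\zeta\ne0$, if and only if $\cZ\subseteq\cC$.
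\end{thm}

When $m$ is large, $\lfloor m/2\rfloor$ instruments may be too many for the sample. We therefore ask what is saved by knowing more about the regressor. Below, AR($q$) means autoregressive of order at most $q$.

\begin{thm}\label{t:ar}
\begin{enumerate}[label=(\alph*)]
\item Let $q<n$. For every AR($q$) regressor, the instruments $z_{0,t},\dots,z_{q,t}$ detect exactly those $\bp$ whose mean lag differs from $(m+1)/2$. These include all decreasing alternatives.
\item The single instrument $z_{0,t}$ detects every decreasing alternative if the regressor is AR(1), or if $\gamma(0),\dots,\gamma(m-1)$ is nonincreasing.
\item Any $p<n$ instruments are blind to some decreasing alternative for some AR($2p$) regressor.
\end{enumerate}
\end{thm}

So the least number of instruments for AR($q$) regressors lies between $\min(\lfloor q/2\rfloor+1,n)$ and $\min(q+1,n)$. Theorems \ref{t:haus} and \ref{t:ar} are also proved in Appendix \ref{ap:B}.

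The regressors behind these lower bounds are nearly periodic, so one might hope that a bounded spectrum removes the problem. It does not. Let $f$ be the spectral density of the regressor. Let $p(m,K)$ be the least number of instruments that detect every decreasing alternative whenever $\sup f\le K\inf f$.

\begin{thm}\label{t:spec}
There are absolute constants $1<K_0<K_1$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $K\le K_0$, then $p(m,K)=1$.
\item Let $p\le\log_4m-3$. For any $p$ instruments there is a regressor with $\sup f\le K_1\inf f$ for which they are blind to a decreasing alternative with $\sum_j|\pi_j-1/m|\ge4^{-p-3}$.
\item For every $K$ there is a constant $C_K$ such that $p(m,K)\le C_K\log m$.
\end{enumerate}
Hence $p(m,K)$ is of exact order $\log m$ for every fixed $K\ge K_1$.
\end{thm}

The proof is in Appendix \ref{ap:C}. Part (b) applies to the VAT as well. For fixed $p$, neither its regressor nor its alternative degenerates as $m$ grows.

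\section{Comparison with Existing Instruments}\label{s:comp}

Theorems \ref{t:main} and \ref{t:ar} lead to the following procedure.

\medskip
\textbf{Algorithm 1} [Mean lag test]
\begin{enumerate}
\item If the regressor is known to be AR($q$) with $q<n$, take $z_{0,t},\dots,z_{q,t}$ from (\ref{e:inst}). Otherwise take $z_{1,t},\dots,z_{n,t}$.
\item Regress $x_t^A$ on these instruments and keep the residual $\widehat\varepsilon_t$.
\item Regress $y_t$ on $x_t^A$ and $\widehat\varepsilon_t$, and test the last coefficient with a HAC $t$ statistic.
\end{enumerate}

Liu and Rho (2018) use the weights $\Upsilon_1\propto(0.9^{j-1})_j$ and $\Upsilon_2\propto(m+1-j)_j$, each summing to one. Their second instrument is $z_{0,t}$. For an AR(1) regressor, Algorithm 1 keeps it and replaces the first by $x_t^A+(x_t-x_{t-(m-1)/m})/6$. The change matters even in the simplest design.

\begin{prop}\label{p:811}
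Let the regressor and the error be Gaussian white noise, let $\cZ=\operatorname{span}(\Upsilon_1,\Upsilon_2)$, and let $\pi_j\propto\rho^j$ with $0<\rho<1$. Then
\[
\lim_{m\to\infty}\Delta(\bp)=\frac{11\rho-8}{30-27\rho}.
\]
For all large $m$ there is a ratio $\rho_m$, with $\rho_m\to8/11$, against which the rejection probability of the DWH test converges to a limit strictly below the nominal level.
\end{prop}

The proof is in Appendix \ref{ap:A}. Solving $\Delta(\bp)=0$ for the two large frequency ratios in their simulations gives $\rho_{150}\approx0.745$ and $\rho_{365}\approx0.736$. These alternatives are far from the null: time averaging explains a share of only about $19/(3m)$ of the variance of $\bp'\bx_t$. By Theorem \ref{t:ar}(b), $\Upsilon_2$ alone detects them.

\begin{remark}
Since $\Upsilon_1\notin\cC$, Theorem \ref{t:haus} shows that the difference-of-variances statistic in Theorem 1 of Liu and Rho (2018) needs an additional condition, such as serially uncorrelated errors. The HAC $t$ statistic in their simulations is not affected. Also, by Theorem \ref{t:ar}(c), when $m\ge6$ every VAT with two added variables is inconsistent against some decreasing alternative for some AR(4) regressor.
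\end{remark}

\begin{remark}\label{r:eop}
For end-of-period sampling, where $e_1$ replaces $\bp_0$ as the null, $\cS$ takes over the role of $\cA$. The least number of instruments that detect every weight vector $\bp\ne e_1$ for every regressor is $\lceil m/2\rceil$. It is attained by $\{w\in\cS+\R e_1:\one'w=0\}$. See the end of Appendix \ref{ap:B}.
\end{remark}

\section{Conclusion}

We classified the instruments for which the DWH test of time averaging is consistent against all decreasing weights and for all stationary regressors. They consist of the time average combined with antisymmetric contrasts, and there are exactly $\lfloor m/2\rfloor$ of them. An autoregressive order or a bound on the spectrum reduces this number, to order $q$ or $\log m$ respectively.

Our results concern large $T$, and we report no simulations. The lower bounds are for the whole class of decreasing weights, so a particular parametric family may need fewer instruments. We have not closed the factor of two in Theorem \ref{t:ar}, or the gap between $K_0$ and $K_1$.

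\appendix

\section{Limits of the Test Statistics}\label{ap:A}

Because every regression has an intercept, we may assume $E\bx_t=0$. The long-run covariance matrix of $\bx_tu_t$ is
\begin{equation}\label{e:psi}
\Psi_{ij}=\sum_hE(u_tu_{t-h})\,\gamma(mh+i-j).
\end{equation}
It is symmetric and Toeplitz. It is also positive definite, since its spectral density is proportional to $f(\omega)f_u(m\omega)$, where $f_u$ is that of $u_t$.

\begin{proof}[Proof of Lemma \ref{l:test}]
Put $R^2=\ip\zeta\zeta/\sigma^2\in(0,1)$ and
\[
A_t=(\zeta-R^2\bp_0)'\bx_t,\qquad \varepsilon_t=(\bp_0-\zeta)'\bx_t,\qquad \tilde u_t=u_t+\beta_1v'\bx_t .
\]
Let $\widehat A_t$ be the residual from regressing the first stage fit on $x_t^A$. By the Frisch--Waugh--Lovell theorem, the $t$ statistic is, up to sign, $T^{-1/2}\sum\widehat A_t\tilde u_t$ divided by a HAC standard deviation. The latter has a positive finite limit because $\Psi$ is positive definite. As $EA_t\tilde u_t=\beta_1\ip\zeta v$, the statistic diverges if $\cZ$ detects $\bp$.

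Otherwise the HAC variance converges to the long-run variance of $A_t\tilde u_t$. Let $\xi$ be the projection of $\beta_1v$ on $\cZ$. Expanding the first stage estimate, and using $Ex_t^A\tilde u_t=0$, gives
\begin{equation}\label{e:num}
T^{-1/2}\sum\widehat A_t\tilde u_t=T^{-1/2}\sum(A_t\tilde u_t+\varepsilon_t\,\xi'\bx_t)+o_p(1).
\end{equation}
The summands have mean zero, so the $t$ statistic has a centered normal limit and the test is inconsistent. If $\cZ$ is blind to $\bp$, then $\xi=0$ and the limit is standard normal. Finally, blindness says precisely that the population coefficients of the added variables in the VAT vanish.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:811}]
Take $\Phi=I$, so that $\Delta(\bp)=\zeta'\bp/\zeta'\bp_0-1$. Write $\zeta=m^{-1}c_1\Upsilon_1+c_2\Upsilon_2$. We have $\Upsilon_1'\Upsilon_1\to1/19$, $m\Upsilon_1'\Upsilon_2\to2$ and $m\Upsilon_2'\Upsilon_2\to4/3$. The normal equations therefore tend to $c_1/19+2c_2=1$ and $4c_2/3=1$. Hence $c_1\to-19/2$, $c_2\to3/4$, and
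\[
R^2=m\zeta'\bp_0\to\frac34,\qquad m\zeta'\bp\to\frac32-\frac{19}{20}\cdot\frac{1-\rho}{1-0.9\rho}.
\]
This gives the stated limit. It changes sign at $8/11$, so continuity in $\rho$ gives the roots $\rho_m$.

At $\rho_m$ the summands in (\ref{e:num}) are i.i.d. The variable $\tilde u_t$ is uncorrelated with $A_t$ and $\varepsilon_t$, and $\xi'\bx_t$ is uncorrelated with $\varepsilon_t$. Moreover,
\[
EA_t^2=-EA_t\varepsilon_t=R^2E\varepsilon_t^2,\qquad E(\tilde u_t\,\xi'\bx_t)=\xi'\xi .
\]
By the Gaussian fourth moment formula, the limiting variance of the $t$ statistic is $1-(2-R^{-2})\,\xi'\xi/E\tilde u_t^2$. This is less than one, because $R^2>1/2$ for large $m$, and $\Upsilon_2'v>0$ forces $\xi\ne0$.
\end{proof}

\section{Classification of the Instruments}\label{ap:B}

Identify $a\in\R^m$ with the polynomial $a(z)=\sum_ja_jz^{j-1}$. Write $z=e^{\ii\omega}$, let $\int$ denote the average over $\omega\in[-\pi,\pi]$, and normalize $f$ so that $\ip ab=\int a\bar bf$. Let $w^a$ and $w^s$ be the components of $w$ in $\cA$ and $\cS$. On the unit circle, $w^s/\bp_0$ is real and $w^a/\bp_0$ is imaginary. For a real polynomial $h$ of degree less than $n$, put
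\[
h^-(z)=h(z)-z^{m-1}h(1/z).
\]
Every element of $\cA$ has this form.

We need three preliminary facts. First, $\bp=\pi_m\one+\sum_{k<m}(\pi_k-\pi_{k+1})\one_k$. Hence for $w\in\cA$, we have $w'\bp\ne0$ for all decreasing alternatives if and only if the numbers $w'\one_k$, $1\le k<m$, have the same strict sign. Since $w'\one_k=w'\one_{m-k}$, it is enough to check $k\le n$.

Second, a strictly decreasing $v^0\in\cA$ has $m-1$ distinct zeros on the unit circle; the argument goes back to P\'olya (1918). Indeed, $v^0=h^-$, where $h$ has positive, strictly decreasing coefficients. By the Enestr\"om--Kakeya theorem, $h$ has no zeros in the closed unit disc. So
\begin{equation}\label{e:B}
B(z)=z^{m-1}h(1/z)/h(z)
\end{equation}
is a Blaschke product of degree $m-1$, and $v^0=h(1-B)$. Such vectors $v^0$ form a nonempty open subset of $\cA$, so they span $\cA$.

Third, let $\mathcal E$ be a finite subset of the unit circle that is closed under conjugation. Then
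\begin{equation}\label{e:line}
f_\rho(\omega)=(1-\rho^2)\prod_{z_0\in\mathcal E}|1-\rho\bar z_0e^{\ii\omega}|^{-2},\qquad 0<\rho<1,
\end{equation}
is an AR($|\mathcal E|$) spectral density. Near each point of $\mathcal E$ it is a Poisson kernel times a factor with a positive continuous limit. So as $\rho\uparrow1$ it converges weakly to a measure with support exactly $\mathcal E$. The next lemma exploits the link between such line spectra and null vectors of Toeplitz matrices, as in Pisarenko (1973).

\begin{lem}\label{l:blind}
Let $\cW$ be a subspace of $\R^m$. Suppose that $v^0$ vanishes on $\mathcal E$ and that no nonzero element of $\cW$ does. Then every neighborhood of $v^0$ contains a vector $v$ such that $\ip v\cW=0$ for some AR($|\mathcal E|$) regressor. In particular, such a vector and regressor exist if $v^0\notin\cW$ has $m-1$ distinct zeros on the unit circle.
\end{lem}

\begin{proof}
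Let $\Phi_\rho$ correspond to (\ref{e:line}). Its limit annihilates $v^0$ and is positive definite on $\cW$. If the columns of $W$ are a basis of $\cW$, then
\[
v=v^0-W(W'\Phi_\rho W)^{-1}W'\Phi_\rho v^0
\]
is $\Phi_\rho$-orthogonal to $\cW$ and tends to $v^0$. For the last claim, let $\mathcal E$ be the set of all zeros of $v^0$. Only the multiples of $v^0$ vanish on it.
\end{proof}

\begin{lem}\label{l:range}
If $w\notin\cC$, then $b(w)$ takes every real value as the regressor ranges over the AR(2) processes.
\end{lem}

\begin{proof}
Since $w^s$ is not a multiple of $\bp_0$, it is nonzero at one of the $m-1$ simple zeros $z_0$ of $\bp_0$. We have $z_0\ne-1$, because for even $m$ every symmetric vector vanishes at $-1$. The real function $w^s/\bp_0$ has a simple pole at $z_0$, so it is unbounded above and below on the circle near $z_0$. Under (\ref{e:line}) with $\mathcal E=\{z,\bar z\}$, the value $b(w)$ tends to $w^s(z)/\bp_0(z)$. The result follows because the AR(2) parameter region is connected.
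\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Put $\cW=\cZ+\R\bp_0$.

(b) Suppose $\cW\supseteq\cA$ and $\cZ$ is blind to $\bp$. Then $\ip v\cW=0$, so $\bp$ is symmetric and cannot be a decreasing alternative.

If $\cW\not\supseteq\cA$, choose a strictly decreasing $v^0\in\cA\setminus\cW$. Lemma \ref{l:blind} gives a regressor and a strictly decreasing $v$ with $\ip v\cW=0$. For large $c$, the weight vector proportional to $v+c\bp_0$ is a decreasing alternative, and $\cZ$ is blind to it.

(a) Suppose $\cZ$ always detects every decreasing alternative. Then $\bp_0\notin\cZ$, and $\cW\supseteq\cC$ by (b).

Assume that some $w\in\cZ$ lies outside $\cC$. Adding large multiples of $\ell$ and $\bp_0$ to $w$ and normalizing, we get a decreasing alternative $\bp\in\cW\setminus\cC$. Write $\bp=w_0+c\bp_0$ with $w_0\in\cZ$. Since $w_0\notin\cC$, Lemma \ref{l:range} gives a regressor with $b(w_0)=0$. For this regressor $v=w_0\in\cZ$, and so $\ip\zeta v=\ip{\bp_0}{w_0}=0$. This is a contradiction.

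Thus $\cW=\cC$, and $\cZ=\cZ(\cA,\lambda)$ for some $\lambda\in\cA$. By (\ref{e:first}), any such space detects $\bp$ exactly when $\lambda'\bp\ne0$. The first preliminary fact completes the proof in both directions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:haus}]
Put $a=\sigma^2\zeta/\ip\zeta\zeta-\bp_0$, so that $a\ne0$ and $\ip a{\bp_0}=0$. Under $H_0$, the influence functions of $\widehat\beta_1^A$ and $\widehat\beta_1$ are $\sigma^{-2}\bp_0'\bx_tu_t$ and $\sigma^{-2}(\bp_0+a)'\bx_tu_t$. Their difference has long-run variance $\sigma^{-4}a'\Psi a>0$, whereas
\[
V-V^A=\sigma^{-4}(a'\Psi a+2a'\Psi\bp_0).
\]
So $Q_T\xrightarrow{d}\chi_1^2$ if and only if $a'\Psi\bp_0=0$. If $\cZ\subseteq\cC$, then $a\in\cA$, and this holds because $\Psi$ is symmetric Toeplitz.

For the converse, we first show that $\zeta\in\cC$ for every $\Phi$. Fix $\Phi$ with $\zeta\neq0$, and let $u_t$ be MA(1) with nonzero first autocorrelation. For $0\le h<m$, a small change in $\gamma(m+h)$ keeps $f$ positive and leaves $\Phi$ and $a$ unchanged. By (\ref{e:psi}), it changes $\Psi$ exactly on the diagonals $|i-j|=h$. Hence $a'M\bp_0=0$ for every symmetric Toeplitz matrix $M$. By Lemma \ref{l:range}, $a\in\cC$, and so $\zeta\in\cC$.

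Write $\cZ\cap\cC=\cZ(\cB,\lambda)$. Then $\zeta$ is also the projection of $\bp_0$ on this subspace, so it is given by (\ref{e:first}). Since $\bp_0-\zeta$ is orthogonal to all of $\cZ$,
\[
b(w)=\ip rw\qquad\text{for all }w\in\cZ\text{ and all }\Phi .
\]
Apply this with $I-m^{-1}\one\one'+\epsilon\Phi$ in place of $\Phi$. The left side is unchanged. As $\epsilon\downarrow0$, the new matrix tends to the identity on $\cA$, so the right side has a limit that does not involve $\Phi$. Thus $b(w)$ does not depend on $\Phi$, and $w\in\cC$ by Lemma \ref{l:range}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ar}]
(a) The instruments correspond to $\cZ(\cB,3\ell/(m-1))$, where $\cB$ is spanned by $\ell$ and the vectors $e_j-e_{m+1-j}$ with $j\le q$. Let $\phi$ be the autoregressive polynomial, and take the innovation variance to be one. For $q<j\le m-q$, the $j$th row of $\Phi^{-1}$ is the symmetric filter $\phi(z)\phi(1/z)$ centered at $j$. Since $\ell$ is linear in $j$, we get $(\Phi^{-1}\ell)_j=\phi(1)^2\ell_j$ for these $j$. Also $\Phi^{-1}\ell\in\cA$. Hence $\Phi^{-1}\ell\in\cB$, and (\ref{e:first}) applies.

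(b) Here $r$ is a positive multiple of $\ell$, so we must show that $\ip\ell{\one_k}>0$ for $k\le n$. If $\gamma$ is nonincreasing, then for $i\le n$,
\[
(\Phi\ell)_i=\sum_{j\le n}\ell_j\{\gamma(|i-j|)-\gamma(m+1-i-j)\}>0 .
\]
This covers AR(1) coefficients $d\ge0$. For $d<0$ we have $\Phi^{-1}\ell=(1-d)^2\ell+c(e_1-e_m)$, where $c=d\{(1-d)(m-1)+2\}<0$. Therefore
\[
(1-d)^2\ip\ell{\one_k}=k(m-k)-c\,\gamma(0)\frac{(1-d^k)(1-d^{m-k})}{1-d}>0 .
\]

(c) Let $\cW=\cZ+\R\bp_0$ and $\cW^a=\{w^a:w\in\cW\}$. Since $\dim\cW^a\le p<n$, there is a strictly decreasing $v^0\in\cA\setminus\cW^a$. If $\cW^a=\{0\}$, then $\ip{v^0}\cW=0$ for white noise.

Otherwise pick $w\in\cW$ with $w^a\ne0$. As $w^a$ is not a multiple of $v^0$, there is a zero $z_0$ of $v^0$ with $w^a(z_0)\ne0$. Then $z_0\neq1$. Moreover $\bp_0(z_0)\ne0$, because
\[
(1-z)v^0(z)=\sum_{k<m}(v_k^0-v_{k+1}^0)(1-z^k)+v_m^0(1-z^m)
\]
has positive real part at every $m$th root of unity other than 1. Thus $w(z_0)/\bp_0(z_0)$ is not real, and evaluation at $z_0$ maps $\cW$ onto $\mathbb C$. Its kernel has dimension at most $p-1$.

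Start with $\mathcal E=\{z_0,\bar z_0\}$. No nonzero element of $\cW$ vanishes at all zeros of $v^0$. So we can repeatedly add to $\mathcal E$ a zero of $v^0$ and its conjugate, each time lowering the dimension of the kernel. The kernel becomes trivial with $|\mathcal E|\le2p$. Now apply Lemma \ref{l:blind} as in the proof of Theorem \ref{t:main}(b).
\end{proof}

\begin{proof}[Proof of Remark \ref{r:eop}]
In this proof, $\zeta$, $b$ and $v$ are defined with $e_1$ in place of $\bp_0$. The stated space has dimension $\lceil m/2\rceil$, and for it $e_1-\zeta=\Phi^{-1}\one/(\one'\Phi^{-1}\one)$. So $\ip\zeta v$ is a nonzero multiple of
\[
\one'v=\sum_j\pi_j\{1-\gamma(j-1)/\gamma(0)\},
\]
which is positive for $\bp\ne e_1$.

Conversely, every symmetric $v^0$ near $\one$ has $m-1$ distinct zeros on the circle, because the real function $e^{-\ii(m-1)\omega/2}v^0(e^{\ii\omega})$ keeps its sign changes. If one such $v^0$ lies outside $\cZ+\R e_1$, Lemma \ref{l:blind} yields a positive vector orthogonal to $\cZ+\R e_1$. Normalized, it is a weight vector to which $\cZ$ is blind. Hence $\cZ+\R e_1\supseteq\cS+\R e_1$, and $p\ge\lceil m/2\rceil$.
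\end{proof}

\section{Regressors with a Bounded Spectrum}\label{ap:C}

In this appendix, $\lesssim$ and $\asymp$ hide absolute constants, and pointwise bounds are for $0<\omega\le\pi$. The coefficient of $z^j$ in a Laurent polynomial $P$ is $\widehat P(j)$, and $g\cdot h=\sum_j\widehat g(j)\widehat h(j)$. In parts (a) and (c) we scale $f$ so that $1\le f\le K$.

\begin{proof}[Proof of Theorem \ref{t:spec}(a)]
Take the instrument with weights $\bp_0+w$, where $w\in\cA$ and $w_j=j^{-1/2}$ for $j\le n$. This is the rate of decay in the contrast of Abelson and Tukey (1963). Summation by parts gives $|w(z)|\lesssim\omega^{-1/2}$. Also $|\one_k(z)|\lesssim\min(k,1/\omega)$. Hence
\[
|\ip w{\one_k}-w'\one_k|\le(K-1)\int|w||\one_k|\lesssim(K-1)\sqrt k .
\]
For $k\le n$ we have $w'\one_k\ge\sqrt k$. So $\ip w{\one_k}>0$ if $K-1$ is small enough, and (\ref{e:first}) applies.
\end{proof}

For part (b) we need a spectral density for which $\Phi$ maps one given antisymmetric vector to another. The construction averages over the values of the Blaschke product (\ref{e:B}), as in the theory of Aleksandrov--Clark measures (Cima et al., 2006).

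\begin{lem}\label{l:map}
Let $g$ and $h$ be real polynomials of degree less than $n$, where $h$ has no zeros in the closed unit disc. Let $H$ be a Laurent polynomial with real coefficients and exponents in $(-n,n)$, such that $H-g\bar h$ has only negative exponents. Suppose that $\re H\ge c|h|^2$ and $|H|\le C|h|^2$ on the circle, with $c>0$. Then there is a smooth positive spectral density with $\Phi h^-=g^-$, for which $\sup f/\inf f$ is bounded by a function of $C/c$ alone.
\end{lem}

\begin{proof}
Choose a smooth even function $F>0$ and a smooth odd function $G$, both $2\pi$-periodic in $\varphi$, such that
\[
|G|\le\frac c{2C},\qquad \int F(1-\cos\varphi)=\int FG\sin\varphi=1 .
\]
To do so, fix $\varphi_0>0$ with $\tan(\varphi_0/2)<c/(2C)$ and a smooth odd $G_0$ with $|G_0|\le G_0(\varphi_0)=1$. As $F$ concentrates at $\pm\varphi_0$, the ratio of $\int F(1-\cos\varphi)$ to $\int FG_0\sin\varphi$ tends to $\tan(\varphi_0/2)$. It remains to rescale $F$ and $G_0$. The choice depends only on $C/c$.

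Define $B=e^{\ii\varphi(\omega)}$ by (\ref{e:B}), and set
\[
f=|h|^{-2}F(\varphi)\{\re H-G(\varphi)\im H\}.
\]
This function is smooth and even, and $\frac c2\min F\le f\le2C\max F$.

Let $w$ be a real polynomial of degree less than $n$, and put $u=w/h$. Then $w^-=h(u-B\bar u)$ and $h^-=h(1-B)$. Consequently
\[
\ip{w^-}{h^-}=2\re\int u\,(1-\bar B)F(\varphi)\{\re H-G(\varphi)\im H\}.
\]
Expand $(1-\bar B)F$ and $(1-\bar B)FG$ in powers of $B$. Both series converge absolutely, and their constant terms are $1$ and $\ii$. Let $P$ be $\re H$ or $\im H$. For $k\ge1$,
\[
B^kuP=B^{k-1}(z^{m-1}\bar hP)\,w/h^2,\qquad \overline{B^{-k}uP}=B^{k-1}(z^{m-1}\bar wP)/h .
\]
The factors in parentheses have exponents at least $m-1-2(n-1)\ge1$. So both functions are analytic in the disc and vanish at the origin, and their averages are zero. Only the constant terms survive, which gives $\ip{w^-}{h^-}=2\re\int u\bar H$.

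Since $\bar H-\bar gh$ has only positive exponents, this equals $2\int w\bar g=(w^-)'g^-$. As $w^-$ is an arbitrary element of $\cA$ and $\Phi h^-\in\cA$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:spec}(b)]
We construct $g$ with $g^-$ orthogonal to the instrument weights, and then a decreasing $h$ to which Lemma \ref{l:map} applies.

\emph{Step 1: building blocks.} For $k\ge4$, let $\tau_k(z)=\sum_{j\ge0}(1-j/k)_+z^j$. Then
\begin{equation}\label{e:tau}
\re\tau_k\ge\frac12,\qquad \im\tau_k=\frac{k\sin\omega-\sin k\omega}{4k\sin^2(\omega/2)}\ge0,\qquad |\tau_k|\asymp\min(k,1/\omega).
\end{equation}
The first relation is the positivity of the Fej\'er kernel. The last is clear if $k\omega\le1$. If $k\omega>1$, it holds because $(1-z)\tau_k=1-k^{-1}\sum_{j=1}^kz^j$ has modulus at most 2 and real part $k^{-1}\sum_{j=1}^k(1-\cos j\omega)\gtrsim1$.

Fix a smooth function $\Gamma$ with compact support in $(1/2,4)$, such that $\Gamma(1)=1$ and $\Gamma(2)=-1$. Let $g_k$ be the polynomial with coefficients
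\[
\widehat g_k(j)=k^2\bigl\{\Gamma(\tfrac{j+1}k)-2\Gamma(\tfrac jk)+\Gamma(\tfrac{j-1}k)\bigr\}.
\]
It has degree at most $4k$, and the $\nu$th differences of its coefficients are $O(k^{-\nu})$ for $0\le\nu\le3$. Summing by parts twice gives
\begin{equation}\label{e:bio}
g_k\cdot\tau_\kappa=k^2\kappa^{-1}\Gamma(\kappa/k).
\end{equation}

Put $k_l=4^l\lfloor4^{-p-3}m\rfloor$ for $1\le l\le p+1$, so that $4k_l\le m/4<n$. By counting dimensions, there are numbers $\alpha_l$, not all zero, such that $g=\sum_l\alpha_lg_{k_l}$ satisfies $w'g^-=0$ for all $w\in\cZ$. Discard the indices with $\alpha_l=0$, and let $a_l=|\alpha_l|$. Let $\kappa_l=k_l$ if $\alpha_l>0$, and $\kappa_l=2k_l$ otherwise. By (\ref{e:bio}),
\begin{equation}\label{e:bio2}
\operatorname{sgn}(\alpha_l)\,g_{k_l}\cdot\tau_{\kappa_l}\asymp k_l,\qquad g_{k_l}\cdot\tau_{\kappa_{l'}}=0\quad(l'\ne l).
\end{equation}

\emph{Step 2: thinning.} Put $U_l=\min(k_l,1/\omega)$ and $U=\max_la_lU_l$. Go through the indices in decreasing order of $a_l^2k_l$. Keep $l$ unless an index $l'$ already kept has both $a_lk_l\le2a_{l'}k_{l'}$ and $a_l\le2a_{l'}$. Let $D$ be the set of kept indices. By construction, $\max_{l\in D}a_lU_l\ge U/2$.

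Suppose $l$ is kept after $l'$. One of the ratios $a_lk_l/(a_{l'}k_{l'})$ and $a_l/a_{l'}$ exceeds 2, and their product is at most 1, so the other is below $1/2$. Thus the numbers $a_lk_l$, $l\in D$, are separated by factors of 2, and so are the numbers $a_l$. Since $a_lU_l=\min(a_lk_l,a_l/\omega)$, summing two geometric series gives
\begin{equation}\label{e:thin}
\sum_{l\in D}a_lU_l\le4U .
\end{equation}

Define $h=\sum_{l\in D}a_l\tau_{\kappa_l}$. By (\ref{e:tau}), $\re h>0$ on the circle, so $h$ has no zeros in the closed disc. All its terms lie in the first quadrant, so $|h|\asymp U$.

\emph{Step 3: the function $H$.} For $l\in D$, let
\[
c_l=\operatorname{sgn}(\alpha_l)\,\frac{g_{k_l}\cdot\tau_{\kappa_l}}{\tau_{\kappa_l}\cdot\tau_{\kappa_l}}\asymp1,
\qquad\text{and put}\qquad
H_1=\sum_{l\in D}c_la_l^2|\tau_{\kappa_l}|^2\asymp U^2 .
\]
Then
\[
g\bar h-H_1=\sum_{l'\in D}\sum_{l\ne l'}\alpha_la_{l'}P_{ll'}+\sum_{l\in D}a_l^2P_l,
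\]
where $P_{ll'}=g_{k_l}\bar\tau_{\kappa_{l'}}$ and $P_l=\{\operatorname{sgn}(\alpha_l)g_{k_l}-c_l\tau_{\kappa_l}\}\bar\tau_{\kappa_l}$. Each of these has constant term zero, by (\ref{e:bio2}) and the choice of $c_l$. Write $S[P]=\sum_{j\ge1}\widehat P(j)\sin j\omega$, and set
\[
H=H_1+2\ii\,S[g\bar h-H_1].
\]
Then $H-g\bar h$ has only negative exponents, and $\re H=H_1\asymp|h|^2$. It remains to show that $|S[g\bar h-H_1]|\lesssim U^2$.

Consider $P_{ll'}$, with $k=k_l$, $\kappa=\kappa_{l'}$ and $\mu=\min(k,\kappa)$. Its coefficients $\sum_i\widehat g_k(i+j)\widehat\tau_\kappa(i)$, $j\ge0$, vanish at $j=0$ and for $j>4k$. Their $\nu$th differences are $O(\mu k^{-\nu})$. The bound $|\sin j\omega|\le j\omega$ gives $|S[P_{ll'}]|\lesssim\mu k^2\omega$.

Next extend these coefficients to an odd sequence on $\mathbb Z$. Its second differences are $O(\mu k^{-2})$ everywhere. Its third differences are $O(\mu k^{-3})$ except at a bounded number of points next to the origin. So the absolute third differences sum to $O(\mu k^{-2})$, and $|S[P_{ll'}]|\lesssim\mu k^{-2}\omega^{-3}$.

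Now $U_{l'}\gtrsim\mu$ if $k\omega\le1$, and $U_{l'}\gtrsim\mu/(k\omega)$ otherwise. The two bounds therefore give
\[
|S[P_{ll'}]|\lesssim U_lU_{l'}\min\{k_l\omega,(k_l\omega)^{-1}\}.
\]
The last factor has a bounded sum over $l$. By (\ref{e:thin}), the terms $P_{ll'}$ contribute $O(U^2)$ in total.

Consider $P_l$, with $k=k_l$. On $j\ge0$ its coefficients are $O(k)$, and they vanish at $j=0$ and for $j>4k$. The absolute second differences of the coefficients of its first factor sum to $O(1/k)$ over $j\geq0$. Hence those of the odd extension of $\widehat P_l$ sum to $O(1)$. It follows that $|S[P_l]|\lesssim\min(k^2,\omega^{-2})=U_l^2$. By (\ref{e:thin}), these terms also contribute $O(U^2)$.

\emph{Step 4: conclusion.} Lemma \ref{l:map} now gives a regressor with $\Phi h^-=g^-$, for which $\sup f/\inf f$ is at most an absolute constant $K_1$. The coefficients of $h$ are nonnegative and nonincreasing, so
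\[
\bp=\bp_0+\frac{h^-}{m\,h(0)}
\]
is a decreasing alternative. Its vector $v$ is a multiple of $h^-$, and $\ip w{h^-}=w'g^-=0$ for all $w\in\cZ$. So $\cZ$ is blind to $\bp$. Finally, $\tau_\kappa(1)>\kappa/2$ gives
\[
\sum_j|\pi_j-1/m|=\frac{2h(1)}{m\,h(0)}\ge\frac{k_1}m\ge4^{-p-3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:spec}(c)]
We use blocks of geometrically growing length, as in Birg\'e (1987). The first stage is controlled by the exponential weighting argument of Combes and Thomas (1973).

Let $N\ge2$ be an integer to be chosen. Starting at 1, fill $\{1,\dots,n\}$ with $N$ consecutive blocks of length 1, then $N$ of length 2, then $N$ of length 4, and so on, until the next block does not fit. Blocks of length $2^l$ have \emph{level} $l$. There are at most $N\log_2m$ blocks.

For any interval $J\subseteq\{1,\dots,n\}$, let $\psi_J\in\cA$ be the Euclidean unit vector that is a positive constant on $J$ and zero on the rest of $\{1,\dots,n\}$. Since $|\psi_J(z)|\lesssim|J|^{-1/2}\min(|J|,1/\omega)$, integration gives
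\begin{equation}\label{e:decay}
|\ip{\psi_J}{\psi_{J'}}|\lesssim K(|J|/|J'|)^{1/4}\qquad\text{for }|J|\le|J'|.
\end{equation}
Take $\cZ(\cB,\lambda)$, where $\cB$ is spanned by the $\psi_J$ of the blocks and $\lambda$ is their sum. Then $\ip r{\psi_J}=1$ for every block $J$. By (\ref{e:first}), it suffices to show that $\ip r{\one_k}>0$ for $k\le n$.

Let $c$ be the coefficient vector of $r$ in this basis, and let $c_l$ be its part at level $l$. The Gram matrix $M$ satisfies $I\preceq M\preceq KI$ and $Mc=\iota$, where $\iota$ is a vector of ones. By (\ref{e:decay}), the submatrix of $M$ for levels $l$ and $l'$ has norm $\lesssim K\min(1,N2^{-|l-l'|/4})$.

Fix $l_0$, and let the diagonal matrix $\Lambda$ multiply level $l$ by $e^{-\eta|l-l_0|}$. Take $\eta=\epsilon/(K\log^2N)$, where $\epsilon$ is a small absolute constant. The Schur test gives
\[
\|\Lambda M\Lambda^{-1}-M\|\lesssim K\sum_{d\ge1}\min(1,N2^{-d/4})(e^{\eta d}-1)\lesssim K\eta\log^2N .
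\]
So this norm is at most $1/2$ if $\epsilon$ is small enough. Then
\[
\tfrac12\|\Lambda c\|^2\le(\Lambda c)'\Lambda M\Lambda^{-1}(\Lambda c)=(\Lambda c)'\Lambda\iota ,
\]
and hence $\|c_{l_0}\|\le2\|\Lambda\iota\|\lesssim\sqrt{NK}\log N$, for every $l_0$. Using (\ref{e:decay}) again, every interval $J$ satisfies
\begin{equation}\label{e:any}
|\ip r{\psi_J}|\lesssim\sum_l\|c_l\|\,K\min\bigl(1,\sqrt N\,2^{-|l-\log_2|J||/4}\bigr)\lesssim K^{3/2}\sqrt N\log^2N .
\end{equation}
Choose $N$, depending only on $K$, so large that (\ref{e:any}) gives $|\ip r{\psi_J}|\le N/2$.

Now let $k\le n$. The set $\{1,\dots,k\}$ consists of complete blocks and a possibly empty remainder $J_0$. The antisymmetric part of the indicator of an interval $J$ is $\sqrt{|J|/2}\,\psi_J$. So each complete block contributes $\sqrt{|J|/2}>0$ to $\ip r{\one_k}$, and we are done if $J_0$ is empty. Otherwise $|J_0|<2^l$, where $l\ge1$ is the level that the next block would have, and all $N$ blocks of level $l-1$ are complete. Therefore
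\[
\sqrt2\,\ip r{\one_k}\ge N2^{(l-1)/2}-2^{l/2}N/2>0.\qedhere
\]
\end{proof}

\section*{References}
\begin{description}[font=\normalfont,itemsep=0pt]
\item Abelson, R. P. and Tukey, J. W. (1963). Efficient utilization of non-numerical information in quantitative analysis: general theory and the case of simple order. \emph{Annals of Mathematical Statistics} 34, 1347--1369.
\item Andreou, E., Ghysels, E. and Kourtellos, A. (2010). Regression models with mixed sampling frequencies. \emph{Journal of Econometrics} 158, 246--261.
\item Birg\'e, L. (1987). Estimating a density under order restrictions: nonasymptotic minimax risk. \emph{Annals of Statistics} 15, 995--1012.
\item Cima, J. A., Matheson, A. L. and Ross, W. T. (2006). \emph{The Cauchy Transform}. American Mathematical Society.
\item Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Communications in Mathematical Physics} 34, 251--270.
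\item Garatti, S. (2014). A counterexample to the uniqueness of the asymptotic estimate in ARMAX model identification via the correlation approach. \emph{Systems \& Control Letters}.
\item Ghysels, E., Santa-Clara, P. and Valkanov, R. (2004). The MIDAS touch: mixed data sampling regression models. CIRANO Working Paper 2004s-20.
\item Groenvik, H. and Rho, Y. (2018). A self-normalizing approach to the specification test of mixed-frequency models. \emph{Communications in Statistics -- Theory and Methods} 47, 1913--1922.
\item Hausman, J. A. (1978). Specification tests in econometrics. \emph{Econometrica} 46, 1251--1271.
\item Holly, A. (1982). A remark on Hausman's specification test. \emph{Econometrica} 50, 749--759.
\item Liu, Y. and Rho, Y. (2018). On the choice of instruments in mixed frequency specification tests. \emph{Communications in Statistics -- Theory and Methods}; arXiv:1809.05503.
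\item Miller, J. I. (2018). Simple robust tests for the specification of high-frequency predictors of a low-frequency series. \emph{Econometrics and Statistics} 5, 45--66.
\item Newey, W. K. (1985). Generalized method of moments specification testing. \emph{Journal of Econometrics} 29, 229--256.
\item Pisarenko, V. F. (1973). The retrieval of harmonics from a covariance function. \emph{Geophysical Journal of the Royal Astronomical Society} 33, 347--366.
\item P\'olya, G. (1918). \"Uber die Nullstellen gewisser ganzer Funktionen. \emph{Mathematische Zeitschrift} 2, 352--383.
\item S\"oderstr\"om, T. and Stoica, P. (1983). \emph{Instrumental Variable Methods for System Identification}. Springer.
\item Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. \emph{Annals of Statistics} 47, 994--1024.
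\end{description}

\end{document}
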